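# HALO: Optimal Inner Loops for Online Topology Reconfiguration with Split Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

ASTRA reconfigures a satellite network by online gradient descent over degree-bounded Laplacians. It enforces the constraints with an inner loop that projects separately onto a subspace and a box, and on Starlink data this loop takes thousands of iterations per round. We ask how many such projections learning requires, and answer up to absolute constants for pairs of convex sets with linear regularity constant $\kappa$. Average dynamic regret $L\Delta$ with infeasibility $\varepsilon$ takes $\Theta\big(\kappa D(D+P)\Delta^{-2}\log(\Delta/\varepsilon)\big)$ projections, where $L$ is the Lipschitz constant, $D$ the diameter and $P$ the path length. For $\mu$-strongly convex losses and static regret, it takes $\Theta\big(\kappa L(\mu\Delta)^{-1}\log(\Delta/\varepsilon)\big)$. The lower bounds cover all randomized learners, so warm starts cannot amortize the inner loop. The upper bounds are attained by a **HAlving Loop for Online learning (HALO)**. For $n$ satellites with equal degree bounds, we prove that $\kappa=\Theta(\sqrt n)$, and that $\lceil16\sqrt n\rceil$ iterations per round give exactly feasible Laplacians with the regret rates of exact projection. In contrast, ASTRA's loop with penalty $\rho$ takes $\Theta(\rho+n^3/\rho)$ iterations per digit in the worst nondegenerate case.

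## 1 Introduction

The useful links of a satellite constellation change as the satellites move. Norberto, Ferreira and Soares [1, 2] model the choice of links as online convex optimization over weighted Laplacians. Their feasible set is the intersection of a subspace $K$ and a box $B$. Each set has a closed-form projection, and their method, ASTRA [1], combines the two by the alternating direction method of multipliers (ADMM).

This inner loop dominates the cost: on 1591 Starlink satellites it takes six to seven thousand iterations per round. The regret bound of [1] accounts for it through the primal residuals, the errors in the projections, and a regularity constant $\kappa$ of the pair $(K,B)$. None of these is bounded in terms of the number of satellites or iterations. It is therefore unclear how much of the work is necessary. In particular, consecutive rounds pose similar projection problems, and one may hope that a few warm-started iterations would suffice.

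**Contributions.** We determine the total number of projections onto $K$ and $B$ that low regret requires. Specifically, we:

- **Find the price of splitting.** Theorem 3.5 gives matching upper and lower bounds, with no logarithmic gap, for convex and for strongly convex losses. With $k$ projections per round, splitting multiplies the optimal dynamic regret by $\Theta(\sqrt{1+\kappa/k})$.
- **Compute the regularity constant of the Laplacian constraints.** It is $\Theta(\sqrt n)$ for comparable degree bounds (Theorem 3.1).
- **Determine the worst-case rate of ASTRA's inner loop.** A digit of accuracy costs $\Theta(n^3)$ iterations at the penalty used in [1], and $\Theta(n^{3/2})$ at the best penalty (Theorem 3.2).
- **Remove the error terms from the regret bound.** A fixed number $O(\sqrt n)$ of iterations per round gives exactly feasible play, with both the dynamic and the logarithmic regret guarantee (Theorem 3.4).

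## 2 Related Work and Background

**Online convex optimization.** With exact projections, online gradient descent (OGD) has dynamic regret $O(L\sqrt{D(D+P)T})$, which is optimal [3, 4], and logarithmic static regret for strongly convex losses [5]. Analyses with inexact updates [1, 6] take the errors as given. Online ADMM [7] and stochastic methods with random feasibility steps [8] use a constant number of projections per round and control squared residuals. Converting these into distances from the intersection costs a factor $\kappa$, where we obtain $\sqrt\kappa$.

For one fixed objective, exact penalty methods reach accuracy $\Delta$ with $O(1/\Delta)$ projections onto the individual sets [9]. Our lower bound shows that the online problem needs order $1/\Delta^2$. Recent lower bounds for online learning with a linear minimization oracle [10, 11] concern a different oracle, which acts on the whole feasible set.

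Our algorithm combines known ideas. Garber and Kretzu [12] use the fact that OGD needs only a nearly feasible point that is no farther from any comparator. Restarted acceleration under an error bound is standard [13, 14]. The closest result in form is that of Wan et al. [15], who combine blocking with accelerated gossip and obtain nearly matching bounds for decentralized learning. There, the obstacle is that losses are observed locally. Here, losses are fully observed and the learner may spend its budget whenever it likes. Our hard instances adapt the alternating chains of Arjevani and Shamir [16] and the random rotations with flat regions of Woodworth and Srebro [17].

**ADMM.** ADMM is an instance of Douglas–Rachford splitting [18]. Its local rate on polyhedral problems is governed by principal angles [19, 20], and a version of our two-dimensional calculation appears in [19]. What is new in Theorem 3.2 is the sharp estimate of these angles over all faces of the Laplacian constraints.

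## 3 HALO: A Halving Loop for Online Learning

We first study the Laplacian constraints and ASTRA's inner loop. We then present the new loop and show that it is optimal. All proofs are in the appendices.

### 3.1 The constraints and their regularity

Matrix norms are Frobenius norms. Given degree bounds $d_1,\dots,d_n\ge1$, the feasible set of [1] is $\mathcal C=K\cap B$, where
$$K=\{X:X=X^T,\ X\mathbf 1=0\},\qquad B=\{X:0\le X_{ii}\le d_i,\ -1\le X_{ij}\le0\ \ (i\ne j)\}.$$
The projection $\Pi_B$ clips each entry. By [1], $\Pi_K(Y)=\frac12Q(Y+Y^T)Q$ with $Q=I-\mathbf 1\mathbf 1^T/n$. The losses in [1] are convex quadratics, and they are strongly convex when all utilities are nonzero.

A pair of closed convex sets with nonempty intersection $\mathcal C$ is *$\kappa$-regular* if
$$\operatorname{dist}(W,\mathcal C)\le\kappa\big(\operatorname{dist}(W,K)+\operatorname{dist}(W,B)\big)\quad\text{for all }W.$$

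For the Laplacian pair, we bound $\kappa$ through an explicit repair. Given $Z\in B$, put
$$x_{ij}=-\tfrac12(Z_{ij}+Z_{ji})\ \ (i\ne j),\qquad \delta_i=\sum_{j\ne i}x_{ij},\qquad \alpha_i=\frac{d_i}{\max\{d_i,\delta_i\}}.$$
Let $\operatorname{Rep}(Z)$ be the Laplacian with link weights $\alpha_i\alpha_jx_{ij}$. It lies in $\mathcal C$ and takes $O(n^2)$ operations to compute. Write $\chi=d_{\max}/d_{\min}$.

**Theorem 3.1 (Regularity constant).** *Let $n\ge3$. Every $Z\in B$ satisfies*
$$\|Z-\operatorname{Rep}(Z)\|\le4\sqrt{\chi n}\,\operatorname{dist}(Z,K).$$
*The least $\kappa$ for which the Laplacian pair is $\kappa$-regular lies between $\sqrt{n/3}$ and $5\sqrt{\chi n}$.*

### 3.2 The rate of the ADMM inner loop

To project a matrix $Y$ onto $\mathcal C$, ASTRA iterates
$$X^{k+1}=\Pi_K\Big(\frac{Y+\rho(Z^k-V^k)}{1+\rho}\Big),\quad Z^{k+1}=\Pi_B(X^{k+1}+V^k),\quad V^{k+1}=V^k+X^{k+1}-Z^{k+1}.$$
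We take $Y$ and the initial matrices to be symmetric. The state $S^k=Z^k+V^k$ converges to a limit $S^*$. Call the run *nondegenerate* if no entry of $S^*$ is an endpoint of its interval in $B$. Its *rate* is $r=\limsup_k\|S^k-S^*\|^{1/k}$, so each further digit of accuracy eventually costs order $1/(1-r)$ iterations.

**Theorem 3.2 (Worst-case ADMM rate).** *Let $n\ge4$ be even, let all $d_i$ equal an integer $d\le n-2$, and let $1\le\rho\le n^3$. Over nondegenerate runs,*
$$\sup\frac1{1-r}=\Theta\Big(\rho+\frac{n^3}\rho\Big).$$
*The lower bound also holds for the rate of the primal residual $X^k-Z^k$.*

### 3.3 Online solutions

The slow runs in Theorem 3.2 spend their time locating the *nearest* feasible point, which learning does not require. Algorithm 1 only approaches the feasible set. It is the accelerated projected gradient method [13] applied to $\frac12\operatorname{dist}(\cdot,K)^2$ over $B$. Like ADMM, it uses one projection onto each set per iteration.

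**Algorithm 1: $\operatorname{Halve}_J(Y)$**

1. Set $Z_0=V_0=Y$.
2. For $j=0,\dots,J-1$, set $\theta_j=2/(j+2)$ and
$$M_j=(1-\theta_j)Z_j+\theta_jV_j,\qquad Z_{j+1}=\Pi_B\Pi_K(M_j),\qquad V_{j+1}=V_j+\frac{Z_{j+1}-M_j}{\theta_j}.$$
3. Return $Z_J$.

**Lemma 3.3.** *For any closed convex sets with $\mathcal C=K\cap B\neq\emptyset$, the point $Z=\operatorname{Halve}_J(Y)$ lies in $B$ and satisfies*
$$\operatorname{dist}(Z,K)\le\frac{2\operatorname{dist}(Y,\mathcal C)}{J+1},\qquad\|Z-X\|\le\|Y-X\|\quad\text{for all }X\in\mathcal C.$$
*If the pair is $\kappa$-regular and $J\ge4\kappa$, then $\operatorname{dist}(Z,\mathcal C)\le\frac12\operatorname{dist}(Y,\mathcal C)$.*

The regret of plays $X_t$ against comparators $X_t^\star\in\mathcal C$ is $\sum_{t=1}^T\big(f_t(X_t)-f_t(X_t^\star)\big)$. The path length of the comparators is $\sum_{t<T}\|X^\star_{t+1}-X^\star_t\|$. For constellations, one halving per round is enough.

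**Theorem 3.4 (Feasible play with $O(\sqrt n)$ iterations).** *Consider the Laplacian pair, and let $D$ be the diameter of $\mathcal C$. Let the losses be convex, with $\|\nabla f_t\|\le L$ on $\mathcal C$. Put $J=\lceil16\sqrt{\chi n}\rceil$ and $W_1=0$, and in round $t$ play and update*
$$X_t=\operatorname{Rep}(W_t)\in\mathcal C,\qquad W_{t+1}=\operatorname{Halve}_J\big(W_t-\eta_t\nabla f_t(X_t)\big).$$

*(a) With $\eta_t=\eta$, the regret against comparators of path length at most $P$ is at most*
$$\frac{D^2+2DP}{2\eta}+LP+\frac32\eta L^2T.$$

*(b) If the losses are $\mu$-strongly convex and $\eta_t=2/(\mu t)$, the static regret is at most $(L^2/\mu)(3\ln T+7)$.*

Since we may assume $P\le DT$, tuning $\eta$ in (a) gives $O(L\sqrt{D(D+P)T})$.

### 3.4 The price of splitting

Now let $(K,B)$ be any $\kappa$-regular pair in a Euclidean space of any dimension. A *split learner* knows the numerical parameters of the problem and one point of $\mathcal C$. It accesses the sets by calling $\Pi_K$ or $\Pi_B$, at any points and at any times. It may randomize and perform unlimited other computation. In round $t$ it plays a point $W_t$ and then sees the whole loss $f_t$. Its *budget* is its worst-case total number of calls.

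The losses are fixed in advance. They are convex and differentiable, with $\|\nabla f_t\|\le L$ within distance $\varepsilon$ of $\mathcal C$. We consider two classes of instances:

- **Convex class.** The diameter of $\mathcal C$ is at most $D$, and the comparators have path length at most $P$.
- **Strongly convex class.** The losses are $\mu$-strongly convex, and the comparator is fixed.

A learner is *$(\Delta,\varepsilon)$-accurate* for a class if, on every instance and against every admissible comparator sequence,
$$\mathbb E\,\mathrm{Regret}_T\le L\Delta T,\qquad\mathbb E\sum_{t=1}^T\operatorname{dist}(W_t,\mathcal C)\le\varepsilon T.$$

**Theorem 3.5 (Optimal number of projections).** *Let $\kappa\ge8$ and $0<\varepsilon\le\Delta/128$.*

- *In the convex class, put $\Gamma=D(D+P)/\Delta^2$, and assume $\Delta\le D/32$ and $T\ge14\Gamma$.*
- *In the strongly convex class, put $\Gamma=L/(\mu\Delta)$, and assume $\Gamma\ge128$ and $T\ge4\Gamma(1+\ln T)$.*

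*In either class, the least budget of a $(\Delta,\varepsilon)$-accurate split learner is*
$$\Theta\Big(\Gamma\cdot\kappa\log\frac\Delta\varepsilon\Big),$$
*with absolute constants. The upper bound is attained by Algorithm 2, which is deterministic and keeps every play within $\varepsilon$ of $\mathcal C$.*

**Algorithm 2: HALO**

*Require:* $W_1\in\mathcal C$, consecutive blocks of rounds $I_1,\dots,I_m$, and step sizes $\eta_i$. For $i=1,\dots,m$:

1. Play $W_i$ throughout $I_i$, and set $G_i=\sum_{t\in I_i}\nabla f_t(W_i)$.
2. Starting from $W_i-\eta_iG_i$, apply $\operatorname{Halve}_{\lceil4\kappa\rceil}$ a total of $\lceil\log_2(1+\eta_i\|G_i\|/\varepsilon)\rceil$ times. Call the result $W_{i+1}$.

Up to constants, the conditions on $T$ say that the target regret is no smaller than the guarantee of OGD with exact projections. The factor $\Gamma$ counts outer steps, and $\kappa\log(\Delta/\varepsilon)$ is the cost of one inner solve. The theorem shows that these two costs must multiply.

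**Remark 3.6.** Take $\varepsilon=\Delta/128$ and allow $k$ calls per round on average. Solving for $\Delta$, and including the lower bound for exact projections [4], gives the optimal dynamic regret
$$\Theta\Big(L\sqrt{D(D+P)\,T\,(1+\kappa/k)}\Big)$$
whenever this quantity is below a small constant multiple of $LDT$. Thus order $\kappa$ projections per round are necessary and sufficient to match exact OGD.

## 4 Comparison of Iteration Counts

Table 1 collects the bounds for equal degree bounds. In each row, an iteration costs $O(n^2)$ operations.

*Table 1: Worst-case iterations per digit on the Laplacian constraints.*

| Inner loop | Quantity reduced | Iterations per digit |
|---|---|---|
| ADMM, $\rho=1$ as in [1] | primal residual | $\Theta(n^3)$, asymptotically |
| ADMM, $\rho=n^{3/2}$ | primal residual | $\Theta(n^{3/2})$, asymptotically |
| Repeated $\operatorname{Halve}$ | distance to $\mathcal C$ | $O(\sqrt n)$, from any start |

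For $n=1591$, Theorem 3.4 prescribes 639 iterations per round on every loss sequence. This is about a tenth of the count observed in [1]. The two counts serve different targets, since that experiment runs ADMM to a tolerance of $10^{-7}$.

**Limitations.** We report no experiments. The lower bound of Theorem 3.5 ranges over all $\kappa$-regular pairs and uses high dimension. It does not exclude faster methods that exploit the Laplacian constraints beyond their regularity constant. Theorem 3.2 concerns the asymptotic rate of nondegenerate runs. As in [1], the regret guarantees apply to weighted Laplacians, before links are rounded.

## Conclusions

When a feasible set is accessed through projections onto two pieces, the worst-case cost of online learning is the number of outer steps times the cost of an accelerated feasibility solve. No reuse of earlier work improves on this product. For satellite topologies, the feasibility solve takes $O(\sqrt n)$ iterations, polynomially fewer than ADMM can need to find the nearest feasible Laplacian.

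## Appendix A. Proof of Theorem 3.1

Every $X\in K$ has $X\mathbf 1=0$. Hence, for every matrix $A$,
$$\|A\mathbf 1\|\le\sqrt n\,\operatorname{dist}(A,K).\tag{1}$$

**The repair.** Let $S=(Z+Z^T)/2\in B$ and $a=S\mathbf 1$. The Laplacian with weights $x_{ij}$ is $S-\operatorname{diag}(a)$. Since $S_{ii}\le d_i$, the excess degree $e_i=(1-\alpha_i)\delta_i=(\delta_i-d_i)_+$ is at most $|a_i|$.

The repair removes the nonnegative weights $(1-\alpha_i\alpha_j)x_{ij}$. Their sum at vertex $i$ is $e_i+t_i$, where $t_i=\alpha_i\sum_jx_{ij}(1-\alpha_j)$. Cauchy–Schwarz and $\alpha_i^2\delta_i\le d_{\max}$ give
$$\|t\|^2\le d_{\max}\sum_j\delta_j(1-\alpha_j)^2=d_{\max}\sum_{j:\,\delta_j>d_j}\frac{e_j^2}{\delta_j}\le\chi\|e\|^2.$$
A Laplacian with nonnegative weights has norm at most $\sqrt2$ times the norm of its diagonal. With (1), this yields
$$\|S-\operatorname{Rep}(Z)\|\le\|a\|+\sqrt2(1+\sqrt\chi)\|a\|\le4\sqrt{\chi n}\,\operatorname{dist}(S,K).$$
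The matrix $Z-S$ is orthogonal to all symmetric matrices. Therefore
$$\|Z-\operatorname{Rep}(Z)\|^2\le\|Z-S\|^2+16\chi n\operatorname{dist}(S,K)^2\le16\chi n\operatorname{dist}(Z,K)^2.$$

**Upper bound on $\kappa$.** For arbitrary $W$, apply this to $Z=\Pi_BW$. Since $\operatorname{dist}(Z,K)\le\operatorname{dist}(W,K)+\operatorname{dist}(W,B)$, we obtain $\kappa\le1+4\sqrt{\chi n}\le5\sqrt{\chi n}$.

**Lower bound on $\kappa$.** Let $Z\in B$ have entries $-1/2$ at the positions $(i,i\pm1)$, with indices modulo $n$, and zeros elsewhere. Then $Z+\mathbf 1\mathbf 1^T/n\in K$, so $\operatorname{dist}(Z,K)\le1$. Every $X\in\mathcal C$ satisfies $X_{i,i-1}+X_{ii}+X_{i,i+1}\ge0$, whereas this sum is $-1$ for $Z$. Each row thus contributes at least $1/3$ to $\|X-Z\|^2$, and $\operatorname{dist}(Z,\mathcal C)\ge\sqrt{n/3}$. ∎

## Appendix B. Proof of Theorem 3.2

We work in the space of symmetric matrices. Put $\beta=\rho/(1+\rho)\in[\frac12,1)$. After the first iteration, $Z^k=\Pi_BS^k$ and $S^{k+1}=\mathcal T(S^k)$, where
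$$\mathcal T(S)=S-\Pi_BS+\Pi_K\big((1-\beta)Y+\beta(2\Pi_BS-S)\big).$$
This is a Douglas–Rachford map. It is nonexpansive, and its iterates converge to a fixed point whenever one exists [18]. One exists here because polyhedral constraints admit Lagrange multipliers.

For a nondegenerate limit $S^*$, let $F$ be the space of symmetric matrices supported on the entries where $S^*$ lies inside its interval. Near $S^*$, the map $\mathcal T$ is affine with linear part
$$\mathcal M=I-\Pi_F+\beta\,\Pi_K(2\Pi_F-I).$$

**Spectrum.** By the two-subspace decomposition [21], the space is an orthogonal sum of $K\cap F$, $K\cap F^\perp$, $K^\perp\cap F$, $K^\perp\cap F^\perp$ and planes invariant under both projections. On the first four, $\mathcal M$ acts as $\beta$, $1-\beta$, $0$ and $1$, respectively. In each plane, $K$ and $F$ cut out lines at an angle with sine $s\in(0,1)$ and cosine $c$. There,
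$$\mathcal M=\begin{pmatrix}\beta c^2&-\beta cs\\ \beta cs&1-\beta s^2\end{pmatrix}.$$
Its eigenvalues satisfy
$$\lambda_1\lambda_2=\beta c^2,\qquad(1-\lambda_1)(1-\lambda_2)=\beta s^2,\qquad\Sigma:=2-\lambda_1-\lambda_2=1-\beta+2\beta s^2.$$

Let $g=1-\max_i|\lambda_i|$. If $\Sigma^2\ge4\beta s^2$, both eigenvalues lie in $(0,1)$, and $\beta s^2/\Sigma\le g\le2\beta s^2/\Sigma$. Otherwise $g=1-\sqrt{\beta c^2}\in[\Sigma/4,\Sigma]$. In both cases $g=\Theta(\min\{\Sigma,s^2/\Sigma\})$. Since $\Sigma=\Theta(1/\rho+s^2)$,
$$\frac1g=\Theta\Big(\frac1{1/\rho+s^2}+\frac1{\rho s^2}+1\Big).\tag{2}$$

**Upper bound.** Let $f\in F$ be a unit vector in one of the planes, and put $a=f\mathbf 1$. Then $s=\operatorname{dist}(f,K)$. Since $f\perp K\cap F$, it has the least norm among elements of $F$ with row sums $a$.

View $f$ as a signed flow on the bipartite graph of rows and columns. Cancelling cycles gives a matrix with the same row and column sums, supported on a forest inside the support of $f$. It has at most $2n$ nonzero entries. Each is the net supply on one side of a tree edge, so has absolute value at most $\|a\|_1$.

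The symmetric part of this matrix lies in $F$ and has row sums $a$. Hence $1\le\sqrt{2n}\|a\|_1\le\sqrt2\,n\|a\|$, and (1) gives $s^2\ge1/(2n^3)$. By (2), $1/g=O(\rho+n^3/\rho)$ on every plane.

The eigenvalues $\beta$, $1-\beta$ and $0$ obey the same bound. The component of $S^k-S^*$ in $K^\perp\cap F^\perp$ is eventually constant and tends to zero, so it eventually vanishes.

**Lower bound.** Let $Z^*$ be the Laplacian with weight $1/2$ on the $n$-cycle and weight $1$ on a $(d-1)$-regular circulant graph edge-disjoint from the cycle. All its degrees equal $d$. Let $V^*$ be $+1$ where $Z^*$ is at its upper bound, $-1$ where it is at its lower bound, and $0$ on the cycle. For $Y=Z^*+\rho V^*$, the matrix $S^*=Z^*+V^*$ is a nondegenerate fixed point. Its space $F$ consists of the matrices supported on the cycle.

Define $f\in F$ by $f_{i,i+1}=\cos(\omega i)$ with $\omega=\pi-2\pi/n$. Its row sums $a$ add up to zero, so $f-\Pi_Kf=(a\mathbf 1^T+\mathbf 1a^T)/n$. Consequently,
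$$\Pi_F(f-\Pi_Kf)=\frac{2+2\cos\omega}n\,f.$$
Thus $f$ and $\Pi_Kf$ span an invariant plane with $s^2=\frac4n\sin^2\frac\pi n=\Theta(n^{-3})$.

Start from $S^*$ plus a small nonzero vector of this plane, taking a dominant eigenvector if the eigenvalues are real. By nonexpansiveness, the run stays in the region where $\mathcal T$ is affine. Its rate is $1-g$, and (2) gives $1/g=\Theta(\rho+n^3/\rho)$ for $\rho\le n^3$.

Finally, the residual $X^{k+1}-Z^{k+1}=V^{k+1}-V^k$ is the second coordinate of $(\mathcal M-I)(S^k-S^*)$. Since $\beta cs\ne0$, no eigenvector has second coordinate zero. The residual therefore has the same rate. ∎

## Appendix C. Proofs of Lemma 3.3 and Theorem 3.4

**Proof of Lemma 3.3.** The function $h=\frac12\operatorname{dist}(\cdot,K)^2$ is convex, with 1-Lipschitz gradient $I-\Pi_K$. So $Z_{j+1}$ is a projected gradient step from $M_j$, and [13, Lemma 2.3] gives
$$h(Z_{j+1})\le h(A)+\tfrac12\|A-M_j\|^2-\tfrac12\|A-Z_{j+1}\|^2\qquad\text{for all }A\in B.$$
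Fix $X\in\mathcal C$ and take $A=(1-\theta_j)Z_j+\theta_jX$. This lies in $B$ also for $j=0$, because $\theta_0=1$. Since $h(X)=0$ and $Z_{j+1}=(1-\theta_j)Z_j+\theta_jV_{j+1}$, we get
$$h(Z_{j+1})\le(1-\theta_j)h(Z_j)+\tfrac12\theta_j^2\big(\|X-V_j\|^2-\|X-V_{j+1}\|^2\big).$$
Divide by $\theta_j^2$ and sum, using $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$ for $j\ge1$. This gives
$$\tfrac14(j+1)^2\operatorname{dist}(Z_j,K)^2+\|V_j-X\|^2\le\|Y-X\|^2\qquad(j\ge1).$$
Taking $X=\Pi_{\mathcal C}Y$ proves the first inequality. The second holds because $Z_J$ is a convex combination of $V_1,\dots,V_J$. The last claim follows from regularity and $Z_J\in B$. ∎

If $W'$ is obtained from $W-\eta G$ by any number of halvings, then $\|W'-X\|\le\|W-\eta G-X\|$ for all $X\in\mathcal C$. Expanding the square gives
$$\langle G,W-X\rangle\le\frac{\|W-X\|^2-\|W'-X\|^2}{2\eta}+\frac\eta2\|G\|^2.\tag{3}$$

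**Proof of Theorem 3.4.** Put $v_t=\|W_t-X_t\|$ and $G_t=\nabla f_t(X_t)$. Theorem 3.1 and Lemma 3.3 give $v_1=0$ and
$$v_{t+1}\le\frac{8\sqrt{\chi n}}{J+1}\operatorname{dist}(W_t-\eta_tG_t,\mathcal C)\le\frac{v_t+\eta_tL}2.\tag{4}$$

(a) By (4), $v_t\le\eta L$. Hence $f_t(X_t)-f_t(X^\star_t)\le\langle G_t,W_t-X_t^\star\rangle+\eta L^2$. Apply (3) and sum over $t$. Each $W_t$ is within $D+\eta L$ of every point of $\mathcal C$, so the differences of squared distances add up to at most $D^2+2(D+\eta L)P$. This gives the stated bound.

(b) Strong convexity and $\|W_t-X^\star\|^2\le2\|X_t-X^\star\|^2+2v_t^2$ give
$$f_t(X_t)-f_t(X^\star)\le\langle G_t,W_t-X^\star\rangle-\frac\mu4\|W_t-X^\star\|^2+Lv_t+\frac\mu2v_t^2.$$
After applying (3), the squared distances telescope because $1/(2\eta_t)=\mu t/4$. By (4), $\sum v_t\le L\sum\eta_t$ and $\sum v_t^2\le L^2\sum\eta_t^2$. The regret is therefore at most
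$$\frac32L^2\sum_t\eta_t+\frac\mu2L^2\sum_t\eta_t^2\le\frac{L^2}\mu\Big(3+3\ln T+\frac{\pi^2}3\Big).\qquad∎$$

## Appendix D. Proof of the upper bound in Theorem 3.5

If $\operatorname{dist}(W_i,\mathcal C)\le\varepsilon$, the gradient step is within $\varepsilon+\eta_i\|G_i\|$ of $\mathcal C$. By Lemma 3.3, the halvings reduce this distance to at most $\varepsilon$. So every play is within $\varepsilon$ of $\mathcal C$, and $\|G_i\|\le L|I_i|$. Each halving makes $O(\kappa)$ calls.

**Convex class.** Take $m=\lceil14\Gamma\rceil\le T$ blocks, each of length at most $b=\lceil T/m\rceil\le2T/m$. Set $\eta_i=\eta=\Delta/(2Lb)$. Replacing each comparator by the first one of its block changes the regret by at most $LbP$. Now sum (3), using that every $W_i$ is within $2D$ of every point of $\mathcal C$:
$$\mathrm{Regret}_T\le\frac{D^2+4DP}{2\eta}+LbP+\frac\eta2L^2bT\le5\Gamma L\Delta b+\frac{L\Delta T}4\le L\Delta T.$$
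Each step has length at most $\Delta$, so there are $O(\Gamma\log(\Delta/\varepsilon))$ halvings.

**Strongly convex class.** Take $m=\lceil4\Gamma\rceil\le T$. Let block $i$ end at $t_i=\lceil Ti^2/m^2\rceil$. Its length $b_i=t_i-t_{i-1}$ is at most $1+2Ti/m^2$, and may be zero. Set $\eta_i=1/(\mu t_i)$. By strong convexity and (3), the regret in block $i$ is at most
$$\frac\mu2\big(t_{i-1}\|W_i-X^\star\|^2-t_i\|W_{i+1}-X^\star\|^2\big)+\frac{L^2b_i^2}{2\mu t_i}.$$
We have $b_i^2/t_i\le b_i/t_i+2b_i/i$, and these terms sum to at most $3(1+\ln T)+4T/m$. Since $L^2/\mu=L\Delta\Gamma$, the regret is at most $(\frac38+\frac12)L\Delta T$.

Step $i$ has length at most
$$\frac{Lb_i}{\mu t_i}\le\Delta\Gamma\Big(\frac{m^2}{Ti^2}+\frac2i\Big)\le\Delta\Big(\frac mi\Big)^2.$$
As $\sum_{i\le m}\ln(m/i)\le m$, there are again $O(\Gamma\log(\Delta/\varepsilon))$ halvings. ∎

## Appendix E. Proof of the lower bound in Theorem 3.5

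Each block of rounds rewards a new direction. Moving feasibly in that direction requires following a hidden chain of constraints, and each call uncovers only one link of the chain. The chain cannot be entered before its block starts. A cap on the reward prevents a few solved blocks from paying for the others.

**Step 1: the sets.** Put
$$\nu=\frac\kappa2\ge4,\qquad q=1-\frac1\nu,\qquad\ell=\Big\lfloor\nu\log_4\frac\Delta{8\varepsilon}\Big\rfloor,\qquad\gamma=\frac\varepsilon{\nu\sqrt\ell}.$$
Then $\ell\ge\nu$ and $\ell=\Theta(\kappa\log(\Delta/\varepsilon))$. Since $q^\nu\ge1/4$, also $q^{-\ell}\le\Delta/(8\varepsilon)$. Let $q_1=\sqrt{1-q^2}\le q$, and let $q_j=q$ for $j\ge2$. An integer $m\le T$ and a radius $R$ will be fixed in Step 5.

Let $e_{ij}$, for $1\le i\le m$ and $0\le j\le2\ell$, be a uniformly random orthonormal frame of $M=m(2\ell+1)$ vectors in $\mathbb R^p$. Put $a_{i0}=e_{i0}$ and $a_{ij}=e_{ij}-q_je_{i,j-1}$ for $j\ge1$. Consider the slabs
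$$|\langle a_{i0},x\rangle|\le8\Delta,\qquad|\langle a_{ij},x\rangle|\le\gamma\quad(j\ge1).$$
Let $K$ be the intersection of the ball $\|x\|\le R$ with the slabs of odd $j$. Define $B$ in the same way with even $j$. The known feasible point is $0$. Normals of the same parity are mutually orthogonal and have squared norm at most 2.

Let $c_0=1$, $c_j=q_1\cdots q_j$ and $u_i=\sum_jc_je_{ij}$. The vectors $u_i$ are mutually orthogonal, satisfy $\|u_i\|^2\le2$, and are orthogonal to all normals with $j\ge1$.

**Step 2: the pair is $\kappa$-regular.** Let $x\in K$, and let $r_{ij}$ be the signed amount by which $\langle a_{ij},x\rangle$ leaves its interval. Only even $j$ contribute, so $\|r\|\le\sqrt2\operatorname{dist}(x,B)$.

Define $y=\sum y_{ij}e_{ij}$ by $y_{i0}=r_{i0}$ and $y_{ij}=q_jy_{i,j-1}+r_{ij}$. Then $\|y\|\le q\|y\|+\|r\|$, so $\|y\|\le\nu\|r\|$. The point $x-y$ lies in all the slabs. Their intersection contains $0$, so the projection of $x$ onto it stays in the ball and belongs to $\mathcal C$. Hence
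$$\operatorname{dist}(x,\mathcal C)\le\sqrt2\,\nu\operatorname{dist}(x,B).$$
For an arbitrary point, first project onto $K$. This gives regularity with constant $1+\sqrt2\nu\le\kappa$.

**Step 3: a call exposes one vector per chain.** Divide the rounds into $m$ nonempty blocks of length at most $2T/m$. The losses in block $i$ will depend on the frame only through $e_{i0}$. Fix a learner with budget $N\le m\ell/8$.

Declare $e_{i0}$ *exposed* when the first loss of block $i$ is shown. Each call exposes the next vector, if any, of every chain that already has an exposed vector. For a query or play $y$, let $y_\perp$ be its component orthogonal to the vectors exposed before it is made. Put $\zeta=\min\{\gamma/(4R),1/(2\sqrt M)\}$, and call $y$ *typical* if
$$|\langle e,y\rangle|\le\zeta\|y_\perp\|\quad\text{for every unexposed frame vector }e.\tag{5}$$

Given a query $y$, relax the queried set by dropping each slab whose normal involves no exposed vector. The projection $x$ of $y$ onto the relaxed set depends only on $y$ and the vectors exposed after the call. We claim that $x$ is the true answer whenever $y$ is typical.

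The origin is interior to the relaxed set, so the optimality conditions give $y=(1+\lambda)x+z$, with $\lambda\ge0$ and $z$ in the span of the retained normals. By (5), the component of $y$ orthogonal to the whole frame has norm at least $\|y_\perp\|/2$. By the optimality conditions, it has norm at most $(1+\lambda)R$. A dropped normal $a$ is orthogonal to $z$, so
$$|\langle a,x\rangle|=\frac{|\langle a,y\rangle|}{1+\lambda}\le\frac{2\zeta\|y_\perp\|}{1+\lambda}\le4\zeta R\le\gamma\le8\Delta.$$
Thus $x$ lies in the dropped slabs too, which proves the claim.

Now simulate the learner with relaxed answers to all calls, stopping it if it attempts more than $N$. Condition on its coins and on the exposed vectors. In the simulation, the unexposed vectors then form a uniformly random frame in the orthogonal complement of the exposed ones. So each query or play $y$ and each unexposed $e$ satisfy
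$$\mathbb E\langle e,y\rangle^2\le\frac{\|y_\perp\|^2}{p-M}.$$
By Markov's inequality and a union bound, some point is atypical with probability at most $(N+T)M/(\zeta^2(p-M))$. Choose $p$ so that this is at most $1/8$. When all points are typical, the simulated and true runs coincide. Hence all points of the true run are typical with probability at least $7/8$.

**Step 4: the learner gains little.** Define
$$\sigma^2=\sum_{j>\ell}c_j^2=q^{2\ell}(1-q^{2\ell}),\qquad w_i=\frac1\sigma\sum_{j>\ell}c_je_{ij}.$$
Since $\ell\ge\nu$, we have $1/\sigma\le2q^{-\ell}\le\Delta/(4\varepsilon)$.

For $x\in\mathcal C$, induction along the chain gives $|\langle e_{ij},x\rangle-c_j\langle e_{i0},x\rangle|\le\nu\gamma$. By Cauchy–Schwarz,
$$|\langle\sigma e_{i0}-w_i,x\rangle|\le\sqrt\ell\,\nu\gamma=\varepsilon.$$
Write $v_t=\operatorname{dist}(W_t,\mathcal C)$. As $\|\sigma e_{i0}-w_i\|\le\sqrt2$, it follows that
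$$\sigma\langle e_{i0},W_t\rangle\le\langle w_i,W_t\rangle+\varepsilon+\sqrt2\,v_t.\tag{6}$$

Call a block *expensive* if more than $\ell$ calls occur between its first and last plays. There are at most $m/8$ expensive blocks, covering at most $T/4$ rounds.

Suppose that all points are typical and that round $t$ lies in a block $i$ that is not expensive. The vectors $e_{ij}$ with $j>\ell$ are then unexposed, so (5) gives
$$\langle w_i,W_t\rangle\le\sqrt\ell\,\zeta(R+v_t)\le\varepsilon+\frac{v_t}2.$$
With (6), this yields
$$\langle e_{i0},W_t\rangle\le\frac{2(\varepsilon+v_t)}\sigma\le\frac\Delta2\Big(1+\frac{v_t}\varepsilon\Big).$$
In every other case, the slab with $j=0$ gives $\langle e_{i0},W_t\rangle\le8\Delta+v_t$. This exceeds the last bound by at most $8\Delta$.

Let $i(t)$ be the block containing round $t$. If $\mathbb E\sum_tv_t\le\varepsilon T$, then
$$\mathbb E\sum_t\langle e_{i(t),0},W_t\rangle\le8\Delta\Big(\frac T4+\frac T8\Big)+\Delta T=4\Delta T.\tag{7}$$

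**Step 5: losses and comparators.** In the convex class, take
$$R=\frac D2,\qquad m_0=\Big\lfloor\frac{D^2}{512\Delta^2}\Big\rfloor,\qquad m=m_0\big(1+\lfloor P/D\rfloor\big),\qquad f_t(x)=-L\langle e_{i(t),0},x\rangle.$$
Group the blocks into phases of $m_0$ consecutive blocks. In each phase, use the comparator $8\Delta\sum_iu_i$, summed over the blocks of that phase. Its norm is at most $8\Delta\sqrt{2m_0}\le R$, so it lies in $\mathcal C$. The path length is at most $D\lfloor P/D\rfloor\le P$. The comparators have total loss $-8L\Delta T$, so by (7) the expected regret is at least $4L\Delta T$.

In the strongly convex class, take
$$R=\frac L{4\mu},\qquad m=\Big\lfloor\frac\Gamma{128}\Big\rfloor,\qquad f_t(x)=-\frac L2\langle e_{i(t),0},x\rangle+\frac\mu2\|x\|^2.$$
Since $\varepsilon\le R$, the gradients have norm at most $L$ within $\varepsilon$ of $\mathcal C$. The comparator $X^\star=8\Delta\sum_{i\le m}u_i$ satisfies
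$$\|X^\star\|^2\le128\Delta^2m\le\frac{L\Delta}\mu\le R^2,$$
so it lies in $\mathcal C$. Its total loss is at most $-\frac72L\Delta T$. By (7), the learner's expected total loss is at least $-2L\Delta T$. The expected regret is therefore at least $\frac32L\Delta T$.

In both classes, $1\le m\le T$ and $m=\Theta(\Gamma)$. Every frame gives an admissible instance, so an accurate learner would meet both of its guarantees on average over frames. The regret bounds above rule this out when $N\le m\ell/8$. Every accurate learner therefore has budget
$$N>\frac{m\ell}8=\Omega\Big(\Gamma\kappa\log\frac\Delta\varepsilon\Big).\qquad∎$$
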